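# Velocity-free Attitude Stabilization with an Arbitrarily Narrow Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity-free attitude controllers based on inertial vectors usually require these vectors to be measurable at every attitude. Optical sensors, however, have a limited field of view, and a tumbling body may never bring its references into sight. We show that, for a fully actuated rigid body, it suffices to measure two non-collinear inertial vectors on an arbitrarily small neighborhood of the desired attitude. The proposed controller is a randomized switching law. It uses neither the angular velocity nor the inertia matrix, does not reconstruct the attitude, and respects any prescribed torque bound. For every inertia matrix, and in the absence of perturbations, the desired equilibrium is locally exponentially stable and attracts each initial state with probability one. On compact sets of initial states and inertias, practical convergence persists with high probability under sufficiently small measurement errors and disturbances.

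## I. Introduction

Attitude control without gyroscopes usually relies on passivity, with an auxiliary system supplying the damping that the angular velocity would otherwise provide (see, for instance, [2]). Tayebi, Roberts and Benallegue [1] showed that this system can be driven directly by body-frame measurements of two non-collinear inertial vectors. Their main theorem asserts almost global asymptotic stability, for sufficiently large gains, under a bounded control law that does not involve the inertia matrix.

This result has been developed in several directions. Benziane et al. [3] used a linear auxiliary system and proved almost global stability for generic weights. Berkane and Tayebi [4] obtained global asymptotic stability by hybrid feedback. Global velocity-free tracking is treated in [5], and synchronization from vector measurements in [6]. All these schemes need their measurements on the whole attitude space. Partial vector measurements are considered in [7], but for estimation with a gyroscope.

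Limited sensing regions have been studied in robotics. Visual servoing schemes such as [8] keep initially visible features in view, while [9] uses a model-based predictor to return to the sensing region. Neither approach covers a body of unknown inertia that starts out of view, or that spins too fast to be stopped within one sighting.

This raises the question of how much of the attitude space the sensors must cover. The main contribution of this paper is to show that any neighborhood of the desired attitude suffices for local exponential stability and for convergence, with probability one, from every initial state. This holds for every inertia matrix, and the gains may be arbitrarily small. For each inertia matrix, almost every fixed choice of the random data also gives a deterministic controller that is almost globally stabilizing in the sense of [1]. Conversely, asymptotic stabilization is impossible if the sensors are blind near the desired attitude. To our knowledge, no global or almost global result was available under this sensing assumption. The price, compared with [4], is the use of random numbers, a clock and a counter.

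Several ingredients are borrowed. The torque applied in view is a normalized version of that of [1], with a linear filter as in [3]. Recurrence of the free motion is a classical tool in attitude controllability [10], and waiting for recurrence before applying a local control is the principle of [11]. Our use of group representations for random products goes back to [12]. The new elements are a bounded search torque that works at every spin rate and inertia, and a switching rule under which the body can escape only finitely many times.

## II. Attitude representation and equations of motion

Let $R\in SO(3)$ be the attitude, $\omega$ the body-frame angular velocity, $J=J^T>0$ the constant inertia matrix and $\tau\in\mathbb R^3$ the torque. With $S(x)y=x\times y$, the motion obeys
$$\dot R=RS(\omega),\qquad J\dot\omega=\tau-S(\omega)J\omega. \tag{1}$$
The angular momentum $m=J\omega$ satisfies
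$$\dot m=m\times J^{-1}m+\tau,\qquad \tfrac{d}{dt}(Rm)=R\tau. \tag{2}$$
A motion with $\tau=0$ is called *free*. It conserves $Rm$, $\|m\|$ and the kinetic energy $\frac12\omega^TJ\omega$.

A unit quaternion $Q=(q_0,q)$ represents the rotation
$$\mathcal R(Q)=(q_0^2-q^Tq)I_3+2qq^T+2q_0S(q),$$
and evolves according to
$$\dot q_0=-\tfrac12q^T\omega,\qquad \dot q=\tfrac12(q_0\omega+q\times\omega). \tag{3}$$
The state space $SO(3)\times\mathbb R^3$ carries the product of the Haar and Lebesgue measures.

## III. Problem Statement

Let $r_1,\dots,r_n$ be known constant inertial vectors, and let $b_i=R^Tr_i$.

**Assumption 1.** Two of the vectors $r_i$ are non-collinear.

**Assumption 2.** There is a known open neighborhood $\mathcal O$ of $I_3$ such that the vectors $b_i$ are measured while $R\in\mathcal O$. Otherwise, the controller knows only that no measurement is available.

For example, sensor $i$ may report $b_i$ only within a cone of arbitrarily small aperture about $r_i$. The setting of [1], [3] and [4] is $\mathcal O=SO(3)$.

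Given $\bar\tau>0$, the objective is to stabilize $(R,\omega)=(I_3,0)$ with $\|\tau\|\le\bar\tau$, without measuring $\omega$ and without any information on $J$.

**Definition 1.** The equilibrium is *almost globally asymptotically stable* if it is stable and its domain of attraction contains an open set of full measure.

Such a set is dense, so this property implies the one defined in [1]. Throughout, stability refers to $(R,\omega)$, with the controller initialized as prescribed below.

## IV. Main results

### A. Preliminary results

Choose gains $\alpha,\gamma,\rho_1,\dots,\rho_n>0$ such that
$$\sum_i\rho_i\|r_i\|^2+\gamma\Big(\sum_i\|r_i\|^2\Big)^{1/2}\le\bar\tau. \tag{4}$$
Define
$$U=\tfrac12\sum_i\rho_i\|b_i-r_i\|^2,\qquad z_\rho=\sum_i\rho_iS(r_i)b_i,\qquad W=-\sum_i\rho_iS(r_i)^2 .$$
Since $\dot b_i=b_i\times\omega$, one has $\dot U=-z_\rho^T\omega$. We recall from [1, Lemmas 1–2 and proof of Theorem 1] that Assumption 1 gives $W>0$, and that
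$$U=2q^TWq,\qquad z_\rho=-2(q_0I_3-S(q))Wq. \tag{5}$$
In particular, $q^Tz_\rho=-q_0U$, so $z_\rho$ vanishes only at $I_3$ and at certain half-turns.

Fix $c_*>0$ so small that the set $\{U\le3c_*\}$ lies in $\mathcal O$ and contains only rotations of angle at most $\pi/6$. For $x=(R,\omega)$, write $|x|=(U+\|\omega\|^2)^{1/2}$.

Let $\eta\in\mathbb R^{3n}$ collect the vectors $\eta_i=b_i-\hat b_i$, where the $\hat b_i$ are auxiliary states. For each integer $k\ge1$, define the *braking law*
$$\dot{\hat b}_i=\alpha\eta_i,\qquad \tau_k=z_\rho+\frac{\gamma\sum_iS(\hat b_i)b_i}{\sqrt{\|\eta\|^2+k^{-2}}}, \tag{6}$$
and the functions
$$\Phi_k(\eta)=\gamma\Big(\sqrt{\|\eta\|^2+k^{-2}}-k^{-1}\Big),\qquad V_k=\tfrac12\omega^TJ\omega+U+\Phi_k .$$

**Lemma 1.** *Under (1) and (6), with $k$ fixed, the following statements hold:*

*i) $\|\tau_k\|\le\bar\tau$ and $\dot V_k\le-\alpha\Phi_k$.*

*ii) The linearization at $(R,\omega,\eta)=(I_3,0,0)$ is Hurwitz.*

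*iii) Every solution that remains in $\{U\le3c_*\}$ converges exponentially to this equilibrium.*

*Proof.* Since $S(\hat b_i)b_i=-\eta_i\times b_i$, the torque bound follows from (4) and the Cauchy–Schwarz inequality. Using $\dot\eta_i=b_i\times\omega-\alpha\eta_i$, the terms of $\dot V_k$ containing $\omega$ cancel, and
$$\dot V_k=-\frac{\alpha\gamma\|\eta\|^2}{\sqrt{\|\eta\|^2+k^{-2}}}\le-\alpha\Phi_k .$$

With $R=\exp S(\theta)$, the linearization is
$$J\ddot\theta=-W\theta-\gamma kL^T\eta,\qquad \dot\eta=L\dot\theta-\alpha\eta,$$
where $L\theta=(r_i\times\theta)_i$ is injective by Assumption 1. The positive definite function $\frac12(\dot\theta^TJ\dot\theta+\theta^TW\theta+\gamma k\|\eta\|^2)$ has derivative $-\alpha\gamma k\|\eta\|^2$. Moreover, $\eta\equiv0$ forces $\dot\theta\equiv0$ and then $\theta\equiv0$. LaSalle's theorem gives ii).

For iii), the solution is bounded because $V_k$ is proper. On its limit set $\eta\equiv0$, so $b_i\times\omega\equiv0$ for all $i$. Hence $\omega\equiv0$ and $z_\rho\equiv0$. The set $\{U\le3c_*\}$ contains no half-turn, so $R\equiv I_3$. The convergence is exponential by ii). ∎

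Call $J$ *triaxial* if its eigenvalues $j_1<j_2<j_3$ are distinct. In that case, set
$$A=J^{-1}-j_2^{-1}I_3,\qquad g(m)=m^TAm.$$
By (2), $\dot g=2m^TA\tau$, so $g$ is constant along free motions.

**Lemma 2.** *Consider a free motion.*

*i) If $\omega\ne0$, the motion leaves $\{U\le3c_*\}$.*

*ii) If $J$ is not triaxial, or if $g(m)\neq0$, then $R(t)$ returns arbitrarily close to $R(0)$ at arbitrarily large times.*

*Proof.* i) Suppose that the motion stays in this set. Let $\hat m=m/\|m\|$, so that $N=R\hat m$ is constant. Choose a unit eigenvector $e$ of $J$, with eigenvalue $j_e$, such that $e^TN\ge1/\sqrt3$. The angle between $\hat m$ and $N$ is at most $\pi/6$. Since $\arccos(1/\sqrt3)+\pi/6<\pi/2$, one has $e^T\hat m>0$ at all times.

Choose a rotation $R_*$ with $R_*e=N$, and let $Q(t)$ be a continuous quaternion of $R_*^TR(t)$. It satisfies (3) and $\hat m=\mathcal R(Q)^Te$, which gives
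$$\hat m+e=2\big(q_0^2e+(e^Tq)q+q_0\,e\times q\big).$$
The complex number $\zeta=q_0+\mathrm i\,e^Tq$ therefore satisfies $|\zeta|^2=\frac12(1+e^T\hat m)>\frac12$ and
$$\operatorname{Im}(\bar\zeta\dot\zeta)=\tfrac14(\hat m+e)^T\omega=\frac{\|m\|}4\Big(\hat m^TJ^{-1}\hat m+\frac{e^T\hat m}{j_e}\Big)\ge\frac{\|m\|}{4\lambda_{\max}(J)} .$$
Thus the argument of $\zeta$ eventually advances by $\pi$. At that time $Q(t)^TQ(0)<-\frac12+\frac12=0$. At some earlier time $Q(t)^TQ(0)=0$, so $R(0)^TR(t)$ is a half-turn. This is impossible for two rotations of angle at most $\pi/6$.

ii) We first check that $m(t)$ is constant or periodic. If $J$ has a repeated eigenvalue, $m$ is constant or rotates uniformly about the symmetry axis. If $J$ is triaxial and $g\ne0$, there are two possibilities. Either $m$ lies on an extreme principal axis and is constant, or its energy level on the sphere of radius $\|m\|$ is a compact regular curve without equilibria.

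Let $P>0$ be a period of $m$, and set $H=R(P)R(0)^T$. By uniqueness of solutions, $R(t+P)=HR(t)$, so $R(pP)=H^pR(0)$ for all integers $p\geq0$. The powers of a rotation return arbitrarily close to $I_3$ infinitely often. ∎

We now define the *search torque* $\tau_s(t)$. Let $\delta_1=1/2$ and $\delta_{j+1}=\delta_j^4$. The signal consists of consecutive stages $j=1,2,\dots$. Stage $j$ has $\delta_j^{-4}$ steps, and each step consists of two pulses of duration $\delta_j$. During each pulse, $\tau_s=\bar\tau u$, where $u$ is drawn uniformly from the closed unit ball $\mathbb B\subset\mathbb R^3$, independently for each pulse.

The next proof uses two theorems of Lévy [13, Ch. VII], for a filtration $(\mathcal F_p)$:

- **(L1)** For adapted, nonnegative and uniformly bounded $X_p$, the series $\sum X_p$ and $\sum\mathbb E[X_p\mid\mathcal F_{p-1}]$ almost surely converge or diverge together.
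- **(L2)** For $\mathcal E\in\mathcal F_\infty$, one has $\mathbb P(\mathcal E\mid\mathcal F_p)\to\mathbf 1_{\mathcal E}$ almost surely.

**Lemma 3.** *Fix any $J$ and any initial state, and apply $\tau=\tau_s$.*

*i) For each nonempty open set $\mathcal V\subset SO(3)$, the attitude almost surely enters $\mathcal V$.*

*ii) If $J$ is triaxial, then almost surely $g(m(t))$ has at most countably many zeros.*

*Proof.* For i), we condition on the momenta at the ends of the steps and show that the remaining randomness equidistributes the attitude. Constants may depend on $J$ and $\bar\tau$.

*One step.* Consider a step with pulse duration $\delta$ and draws $w=(u,u')\in\mathbb B^2$. Set $M=\delta m$ and $\sigma=\bar\tau\delta^2$. In the time $s=t/\delta\in[0,2]$,
$$\frac{dM}{ds}=M\times J^{-1}M+\sigma u(s),\qquad \frac{dR}{ds}=RS(J^{-1}M),$$
where $u(s)$ equals first $u$ and then $u'$.

From now on, $M$ denotes the initial value, $M^+$ the final value, and $G=R(0)^TR(2)$ the attitude increment. Both $M^+$ and $G$ are smooth functions of $(M,\sigma w)$. Let $M^0$ and $G^0$ be their values for $\sigma=0$, and define $(y,z)$ by
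$$G=G^0\exp(\sigma S(y)),\qquad M^+=M^0+\sigma z .$$
By Taylor's formula, the map $F_{M,\sigma}:w\mapsto(y,z)$ is jointly smooth in $(M,\sigma,w)$ up to $\sigma=0$. It vanishes at $w=0$ and is linear when $\sigma=0$. Direct integration gives
$$F_{0,0}(u,u')=\big(\tfrac12J^{-1}(3u+u'),\;u+u'\big),$$
which is invertible.

Hence there are $\mu,\beta>0$ such that the following holds whenever $\|M\|\le\mu$ and $\sigma\le\mu$. The map $F_{M,\sigma}$ is injective on $\mathbb B^2$, and the modulus of its Jacobian lies between two positive constants. Its image is uniformly bounded and contains $\{\|y\|\le\beta,\ \|z\|\le\beta\}$.

Call such a step *admissible*, and call it *good* if also $\|z\|\le\beta$. By the change of variables formula, there is $\kappa>0$ with two properties:

- Given the past, an admissible step is good with probability at least $\kappa$.
- In a good step, the conditional density of $y$ given $(M,M^+)$ is at least $\kappa$ on $\{\|y\|\le\beta\}$.

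Finally, $\|M^0\|=\|M\|$, and $\mathbb Ez=O(\sigma)$ because $\mathbb Ew=0$. Every admissible step therefore satisfies
$$\mathbb E\big[\|M^+\|^2\mid M\big]\le\|M\|^2+C\sigma^2. \tag{7}$$
We enlarge $C$ so that $\mu^2/(4C)\le\bar\tau^2$.

*There are many good steps.* Stage $j\geq2$ begins before time $4\delta_{j-1}^{-3}$. By (2), at its beginning,
$$\|M\|\le\delta_j\|m(0)\|+4\bar\tau\delta_{j-1}.$$
For all large $j$, this is at most $\mu/2$, and $\sigma_j:=\bar\tau\delta_j^2\le\mu$.

The stage has at least $n_j=\lfloor\mu^2/(4C\sigma_j^2)\rfloor$ steps. Apply (7) up to the first step boundary at which $\|M\|>\mu$. By optional stopping and Markov's inequality, the conditional probability that this occurs within $n_j$ steps is at most
$$(\mu^2/4+Cn_j\sigma_j^2)/\mu^2\le\tfrac12.$$
By (L1), almost surely infinitely many stages begin with $n_j$ admissible steps. Since $n_j\sigma_j^2\to\mu^2/(4C)$, the sum of $\sigma^2$ over the admissible steps diverges. A second application of (L1) gives
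$$\sum_{\text{good steps}}\sigma^2=\infty\quad\text{almost surely.} \tag{8}$$

*Equidistribution.* Let $\Lambda$ be a nontrivial irreducible unitary representation of $SO(3)$, and let $v$ be a unit vector in its space. Condition on $(M,M^+)$ in a good step, and let $G'$ be a conditionally independent copy of $G$. Then
$$\begin{aligned}1-\|\mathbb E\Lambda(G)v\|^2&=\tfrac12\mathbb E\|\Lambda(G)v-\Lambda(G')v\|^2\\&\ge\frac{\kappa^2\sigma^2}{2}\Big(\iint_{\|y\|,\|y'\|\le\beta}\|d\Lambda(S(y-y'))v\|^2\,dy\,dy'-O(\sigma)\Big).\end{aligned}$$
The integral is positive, since otherwise $v$ would be fixed by the whole group. By compactness, it has a positive lower bound over unit vectors. Thus, for some $\kappa_\Lambda>0$ and all sufficiently late good steps,
$$\big\|\mathbb E[\Lambda(G)\mid M,M^+]\big\|^2\le1-\kappa_\Lambda\sigma^2. \tag{9}$$
In every other step, this norm is at most one.

Number the steps $p=0,1,\dots$, with initial states $(R_p,m_p)$ and increments $G_p$. Given the past, the law of $(G_p,m_{p+1})$ depends only on $p$ and $m_p$. Hence, given the whole sequence $(m_p)$, the $G_p$ are independent, and the law of $G_p$ is its conditional law given $(m_p,m_{p+1})$. This sequence also determines which steps are good.

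Let $\mathcal G_p$ be generated by the whole momentum sequence and by $G_0,\dots,G_{p-1}$. Since $R_l=R_pG_p\cdots G_{l-1}$, relations (8) and (9) yield, almost surely,
$$\mathbb E[\Lambda(R_l)\mid\mathcal G_p]\to0\qquad(l\to\infty)$$
for each of the countably many $\Lambda$. By the Peter–Weyl theorem, the conditional law of $R_l$ converges weakly to the Haar probability measure.

The event $\mathcal E=\{R_l\in\mathcal V\text{ for some }l\}$ therefore satisfies $\mathbb P(\mathcal E\mid\mathcal G_p)\ge\mathrm{Haar}(\mathcal V)>0$ for every $p$. By (L2), $\mathbb P(\mathcal E)=1$.

ii) The function $g(m(t))$ is analytic during each pulse, so it suffices to show that it does not vanish identically there. If $Am\ne0$ at the start of the pulse, then $\dot g=2m^TA\tau\ne0$ almost surely. If $Am=0$, then $m\times J^{-1}m=0$ at that instant, and $\ddot g=2\tau^TA\tau\ne0$ almost surely. ∎

### B. Attitude stabilization with a narrow field of view

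Let $\ell(j)=c_*(1-j^{-1/2})$. Draw the following levels uniformly from the indicated intervals, independently of each other and of $\tau_s$:
$$c_k\in[\ell(4k),\ell(4k+1)],\qquad d_k\in[\ell(4k+2),\ell(4k+3)]\qquad(k\ge1),$$
$$h_k\in[c_*,2c_*]\qquad(k\ge0).$$
They satisfy
$$\tfrac12c_*\le c_k<d_k<c_{k+1}<c_*,\qquad d_k-c_k\ge\tfrac12c_*(4k+2)^{-3/2}. \tag{10}$$
A *realization* is a choice of all the levels and of the signal $\tau_s$.

The controller runs through the phases
$$\mathsf B_0,\ \mathsf S,\ \mathsf B_1,\ \mathsf C_1,\ \mathsf C_1',\ \mathsf B_2,\ \mathsf C_2,\ \mathsf C_2',\ \dots$$
according to the following table, in which $k\ge1$.

| Phase | Torque | Ends as soon as |
|---|---|---|
| $\mathsf B_0$ (initial braking) | $\tau_1$ | $U\ge h_0$ |
| $\mathsf S$ (search) | $\tau_s$, timed from the start of the phase | $U\le c_1$ |
| $\mathsf B_k$ (braking) | $\tau_k$ | $U\ge d_k$ |
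| $\mathsf C_k$ (coasting out) | $0$ | $U\ge h_k$ |
| $\mathsf C_k'$ (coasting back) | $0$ | $U\le c_{k+1}$ |

Each braking phase starts with $\hat b_i=b_i$, and $\mathsf B_0$ may have zero duration. When no measurement is available, $U>3c_*$, so $U$ is known to exceed every level. All the tests can thus be evaluated under Assumption 2, and braking takes place only inside $\mathcal O$.

**Theorem 1.** *Consider system (1) under the above controller, with Assumptions 1 and 2 and any positive gains satisfying (4). Then $\|\tau\|\le\bar\tau$, and the following statements hold for every $J=J^T>0$:*

*1) For every realization, $(I_3,0)$ is locally exponentially stable, and its domain of attraction contains $\{U+\frac12\omega^TJ\omega<c_*\}$.*

*2) For every initial state in $SO(3)\times\mathbb R^3$, with probability one, only finitely many phases occur, the last one is a braking phase, and $(R,\omega)$ converges to $(I_3,0)$. The convergence is exponential, with constants that depend on the trajectory.*

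*Proof.* The torque bound follows from Lemma 1 and the definition of $\tau_s$.

In the set given in 1), one has $U\le V_1(t)\le V_1(0)<h_0$ for all $t$. Hence $\mathsf B_0$ never ends, and 1) follows from Lemma 1.

For 2), fix $J$ and the initial state. The proof has three steps.

*Step 1: the switches are nondegenerate.* Suppose that a phase begins, and continue its dynamics for all later times, ignoring the stopping rule. The resulting $C^1$ function $t\mapsto U(R(t))$ depends only on $\tau_s$ and on the earlier levels. The level that ends the phase is independent of these data and has a density.

The critical values of a $C^1$ function of one variable form a null set, by Sard's theorem. So do its values on any countable set of times. Consequently, almost surely:

- (a) $U(R(0))\ne h_0$, and every phase of positive finite duration ends with $\dot U\ne0$.
- (b) In the triaxial case, such a phase ends with $g\ne0$ whenever $g$ has at most countably many zeros along its continuation.

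*Step 2: only a braking phase can last forever.* The state at the start of $\mathsf S$ is independent of $\tau_s$. Lemma 3, applied with $\mathcal V=\{U<c_*/2\}$, shows that $\mathsf S$ ends almost surely. Its duration is positive, since it starts with $U\ge h_0>c_1$. In the triaxial case, it ends with $g\ne0$, by Lemma 3 and (b).

We proceed by induction. Suppose that $\mathsf B_k$ begins, with $g\ne0$ in the triaxial case, and that it ends. The braking dynamics are analytic, so the zeros of $g$ along their solution are isolated. By (b), $g\ne0$ at the end of $\mathsf B_k$. By (a), $\omega\ne0$ there.

Lemma 2(i) now shows that $\mathsf C_k$ ends. The free motion started at $U=d_k<c_{k+1}$, so Lemma 2(ii) shows that $\mathsf C_k'$ ends too. Thus $\mathsf B_{k+1}$ begins, and coasting has not changed $g$.

*Step 3: some braking phase lasts forever.* Suppose instead that every $\mathsf B_k$ ends. For $k\geq1$, let $T_k$ be its duration and $K_k$ its initial kinetic energy, and measure time from its beginning. The level $c_k$ is reached from above, so
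$$U(0)=c_k,\qquad \dot U(0)\le0,\qquad \eta(0)=0. \tag{11}$$
Coasting preserves the kinetic energy. Integrating the inequality of Lemma 1(i) therefore gives
$$K_k-K_{k+1}\ge(d_k-c_k)+D_k,\qquad D_k:=\Phi_k(\eta(T_k))+\alpha\int_0^{T_k}\Phi_k\,dt. \tag{12}$$
In particular, $\sum_kD_k\le K_1$. We will contradict this bound. Below, $C$ and the $\kappa_i$ are positive constants independent of $k$.

During $\mathsf B_k$ one has $V_k\le K_1+c_*$. Also, each $\hat b_i$ is a weighted average of past values of $b_i$. Hence $\omega$, $\dot\omega$ and $\eta$ are bounded uniformly in $k$, which gives
$$|\ddot U|\le C,\qquad\|\ddot\eta\|\le C .$$
By (11), $d_k-c_k\le CT_k^2/2$. Together with (10), this yields
$$T_k\ge\kappa_1k^{-3/4}. \tag{13}$$

Summing (12) from $k$ onward gives
$$K_k\ge\sum_{j\ge k}(d_j-c_j)\ge\kappa_2k^{-1/2}.$$
Now $\|\dot\eta(0)\|=\|LR\omega\|$, and $L$ is injective. Hence $\|\dot\eta(0)\|\ge2v_k$, where $v_k=\kappa_3k^{-1/4}$. Setting $t_k=2v_k/C$, Taylor's formula gives
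$$\|\eta(t)\|\ge2v_kt-\tfrac12Ct^2\ge v_kt\qquad\text{for }0\le t\le\min\{T_k,t_k\}. \tag{14}$$
We also have
$$\Phi_k(\eta)\ge\frac{\gamma\|\eta\|^2}{\|\eta\|+2/k}, \tag{15}$$
and the right-hand side increases with $\|\eta\|$. There are two cases.

- If $T_k\le t_k$, then (13) and (14) give $\|\eta(T_k)\|\ge\kappa_1\kappa_3/k$. By (15), $D_k\ge\kappa_4/k$.
- If $T_k>t_k$, then $\|\eta\|\ge\kappa_3^2k^{-1/2}/C$ on $[t_k/2,t_k]$. By (15), $\Phi_k\ge\kappa_5k^{-1/2}$ on this interval, so $D_k\ge\kappa_6k^{-3/4}$.

Thus $D_k\ge\min\{\kappa_4,\kappa_6\}/k$ for every $k$, which contradicts $\sum_kD_k\le K_1$.

Almost surely, then, some braking phase never ends. During that phase $U<2c_*$, and Lemma 1(iii) completes the proof. ∎

**Remark 1.** A coasting body is only guaranteed to return near the attitude at which it was released. This is why the levels increase. Their increments are summable because the field of view is bounded. The braking time (13), however, is at least of the order of the square root of the increment, which makes the energy losses non-summable.

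**Remark 2.** The counter $k$ is almost surely bounded along each trajectory, and the search stops after finitely many pulses. Neither the gain nor the switching rate grows indefinitely.

### C. Deterministic implementation and robustness

The random data can be drawn once and stored. The next theorem describes the resulting deterministic controller, and also treats perturbations.

A *perturbation of size $\nu$* consists of continuous errors added to the measured $b_i$ and a measurable disturbance added to the torque, all bounded in norm by $\nu$. The controller then computes $U$ and (6) from the perturbed measurements.

**Theorem 2.** *Under the assumptions of Theorem 1, the following statements hold:*

*1) For each $J$, almost every realization renders $(I_3,0)$ almost globally asymptotically stable for the unperturbed system. Moreover, almost every realization does so for almost every $J$.*

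*2) Let $\mathcal K$ be a compact set of triples $(R(0),\omega(0),J)$ with $J>0$, and let $\varepsilon>0$. There exist $T,\nu>0$ such that, for every triple in $\mathcal K$ and every perturbation of size $\nu$,*
$$\mathbb P\big(|x(t)|\le\varepsilon\ \text{ for all }t\ge T\big)\ge1-\varepsilon .$$

*Proof.* Call a realization *regular* for a triple if the unperturbed solution satisfies (a) and has finitely many phases, the last being a braking phase. By the proof of Theorem 1, almost every realization is regular for a given triple.

Fix a triple and a regular realization. By Lemma 1(ii), the final braking dynamics have a strict local Lyapunov function that is quadratic in $(\theta,\omega,\eta)$. Choose a small sublevel set $\mathcal N$ of this function, contained in $\{|x|\le\varepsilon,\ U\le c_*/4\}$, on which its derivative is negative away from the equilibrium.

The derivative remains negative on the boundary of $\mathcal N$ for nearby $J$ and small perturbations. Hence $\mathcal N$ remains positively invariant, and the phase cannot end there. The nominal solution lies in the interior of $\mathcal N$ at some time $T_0$ after its last switch.

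Consider one of its earlier phases of positive duration. Before the phase ends, $U$ lies strictly on one side of the stopping level. By (a), its continuation crosses to the other side immediately afterwards. By continuous dependence of solutions, the end time and end state of the phase change arbitrarily little under sufficiently small changes of its initial state, of $J$ and of the perturbation. If $\mathsf B_0$ has zero duration, this also persists, since then $U(R(0))>h_0$.

Induction over the finitely many phases gives the following property:

> (P) For all nearby triples and all sufficiently small perturbations, the solution passes through the same phases and remains in $\mathcal N$ for $t\ge T_0$.

For 1), fix $J$. By Fubini's theorem, almost every realization is regular for almost every initial state. By (P), each such state is interior to the domain of attraction. This interior therefore has full measure, and stability follows from Theorem 1. Including $J$ among the integration variables gives the second assertion.

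If 2) failed, there would be triples in $\mathcal K$, perturbations of sizes $\nu_j\to0$ and times $T_j\to\infty$ with failure probabilities exceeding $\varepsilon$. Pass to a subsequence along which the triples converge. Almost every realization is regular for the limit triple, so by (P) it fails for only finitely many $j$. By dominated convergence, the failure probabilities tend to zero, a contradiction. ∎

Finally, neither sensing near the target nor acting while blind can be dispensed with. For any controller whose only information about the motion comes from the sensors, the torque before the first visit to $\mathcal O$ does not depend on the initial state. Once the controller's initialization and random data are fixed, this torque is a function $\tau_b(t)$, which we assume measurable and locally bounded.

**Proposition 1.** *For any such controller, even one that knows $J$, the following statements hold:*

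*i) If $I_3$ is not in the closure of $\mathcal O$, then $(I_3,0)$ cannot be both stable and locally attractive.*

*ii) If $\tau_b\equiv0$ and all rotations in $\mathcal O$ have angle at most $\vartheta<\pi$, then the motions from a nonempty open set of initial states never enter $\mathcal O$ and do not converge to $(I_3,0)$.*

*Proof.* i) Stability would keep all motions starting near the equilibrium outside $\mathcal O$, so they would all be driven by $\tau_b$. This flow preserves volume. Indeed, the kinematics preserve the Haar measure, and $m\times J^{-1}m+\tau_b(t)$ has zero divergence in $m$. By attractivity and Egorov's theorem, a set of positive volume would converge uniformly to a point, which is impossible.

ii) If $J$ is not scalar, let $e$ be a unit eigenvector for a simple extreme eigenvalue $j_e$. The form $\hat m^T(J^{-1}-j_e^{-1}I_3)\hat m$ is conserved by free motions and is semidefinite, with kernel $\mathbb Re$. Hence $\hat m$ stays close to $e$ if it starts sufficiently close. If $J$ is scalar, $\hat m$ is constant and any $e$ will do.

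Take the initial states with $m\ne0$, with $\hat m$ close to $e$, and with $R\hat m$ close to $-e$. Since $R\hat m$ is constant, the angle between $\hat m$ and $R\hat m$ always exceeds $\vartheta$. So does the rotation angle of $R$. ∎

## V. Concluding discussion

The velocity-free schemes of [1], [3] and [4] use vector measurements at every attitude. By Proposition 1, switching them off outside a narrow field of view destroys even almost global convergence. Theorem 1 shows that measurements on any neighborhood of the target nevertheless suffice, for every inertia matrix and every torque bound, if convergence is required with probability one.

The result has limits. We give no explicit bound on the capture time, which may be very long for a narrow field of view or a fast spin. The margin $\nu$ in Theorem 2 depends on the compact set and on $\varepsilon$. The search is run only once, so the controller must be restarted after a large upset. We have not determined whether a deterministic bounded controller can achieve convergence for all initial states and all inertia matrices under Assumption 2.
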